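\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,theorem}

\newcommand{\qed}{$\hfill\Box$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\f}{\mathcal F}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ep}{\varepsilon}
\newcommand{\schw}{\stackrel{d}{\longrightarrow}}
\numberwithin{equation}{section}

\newtheorem{theo}{Theorem}[section]
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{rem}[theo]{Remark}

\begin{document}

\title{On covariation estimation with arbitrarily dependent tick time noise in random non-synchronous observation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the covariation matrix of a continuous It\^o semimartingale from $n$ noisy and non-synchronous trades. The volatility is $1/2$-H\"older in the eighth mean, and the waiting times are driven by iid variables independent of the price. No stationarity, mixing or exogeneity is imposed on the noise. We require only a moment bound of size $\tau_n$ on its local averages, and that each waiting time affects it for a bounded number of trades. On a deterministic grid the covariation is then not identified. We use the waiting times as instruments and determine minimax rates. The rate is $\tau_n\vee n^{-1/2}$ for Poisson sampling and $\tau_n\le1$. For noise of fixed size it is $n^{-1/4}$ when the waiting times are gamma with squared coefficient of variation $\sqrt n$. For noise of fixed size and a fixed law of the rescaled waiting times, uniformly consistent estimation is possible if and only if this law has infinite variance. Non-synchronicity provides a further instrument. If exogenous noise of fixed size is attached to each asset's own tick counter, then two independent Poisson clocks permit consistent estimation of the covariation, whereas a common Poisson clock does not. A feasible central limit theorem is proved for semimartingale volatility, a deterministic intensity and growing windows.
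\end{abstract}

\section{Introduction}\label{intro}

Asset prices recorded trade by trade are commonly described as the sum of an efficient price and microstructure noise. The efficient price is a $d$-dimensional process
\begin{equation}\label{xpr}
X_t=X_0+\int_0^t a_s\,ds+\int_0^t\sigma_s\,dW_s,
\end{equation}
and a trade in asset $l$ at time $T_i$ reveals $Y^l_i=X^l_{T_i}+\ep^l_i$. The object of interest is the covariation matrix $[X]_t=\int_0^t\Sigma_s\,ds$, where $\Sigma=\sigma\sigma^\star$ and $\star$ stands for transposition. The form (\ref{xpr}) is motivated by the absence of arbitrage. There is no comparable principle for the noise.

Christensen, Podolskij and Vetter \cite{CPV} analyse an estimator, introduced in \cite{CKP}, which joins pre-averaging \cite{PV,JLMPV} with the method of Hayashi and Yoshida \cite{HY}. They prove a central limit theorem at the rate $n^{-1/4}$ for iid noise and deterministic observation times. They emphasize that consistency survives when the noise is $m$-dependent in tick time, and they leave random times aside. Both directions have been studied elsewhere. Dependent noise is treated in \cite{AMZ,BHLS,V,JLZ,LLV,DX}, with shrinking noise included in \cite{DX}. All these results need the dependence to die out, because the price is recognized as the persistent part of the data. Irregular times are handled as a nuisance. For conditionally independent noise, Koike \cite{K} shows that their randomness has no first order effect on pre-averaging, and Bibinger et al.\ \cite{BHMR} show that non-synchronicity does not alter the efficiency bound.

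The aim of this paper is to show that randomness of the observation times can take the place of a model for the noise, and to determine when it does. The price moves in calendar time, so it moves more when a given number of trades happens to take longer. Noise which lives in tick time does not. We therefore weight products of pre-averaged returns by a centered function of the waiting times. The noise may be non-stationary, have long memory or a unit root, and depend in any way on the order of the trades and on the standardized price shocks. We assume that a waiting time influences it for at most $m$ trades. Its size $\tau_n$ is normalized so that white noise has a size comparable to its standard deviation. Under the assumptions of Section \ref{setup} we obtain the following results.

\begin{itemize}
\item[(i)] For independent Poisson clocks and $\tau_n\le1$ the minimax rate is $\tau_n\vee n^{-1/2}$. In particular, noise of the order of a tick return permits the rate $n^{-1/2}$, whatever its dependence. This last rate is attainable even with an unknown stochastic trading intensity that moves with the volatility.
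\item[(ii)] For noise of fixed size and a fixed law of the rescaled waiting times, a uniformly consistent estimator exists if and only if that law has infinite variance. For suitably clustered trading the minimax rate is $n^{-1/4}$, which is the optimal rate for Gaussian white noise on a regular grid \cite{GJ}.
\item[(iii)] The gain is not confined to persistent noise. For exogenous noise dominated by white noise of size $n^{-1/2}$, the minimax rate on a regular grid is $n^{-2/5}$, while Poisson sampling gives $n^{-1/2}$.
\item[(iv)] Non-synchronicity itself carries information. Let exogenous noise of fixed size be attached to each asset's own tick counter. With two independent Poisson clocks the covariation can be estimated consistently, uniformly over all such noise. This is impossible for the two variances, and it is impossible for the covariation if the clock is common.
\item[(v)] Under more smoothness, a deterministic intensity and a growing window, the studentized estimator is asymptotically standard normal. No characteristic of the noise has to be estimated.
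\end{itemize}

Regressing squared price changes on elapsed time is an old device. Case and Shiller \cite{CS} use it to separate a random walk from independent errors in house prices. It is also known that a random design can compensate for arbitrary errors in linear regression \cite{GP}, that Poisson sampling removes aliasing \cite{SS}, and that waiting times matter in parametric inference for diffusions \cite{AM}. We build on these ideas. We are not aware of earlier identification results or minimax rates of the kind (i)--(iv).

The paper is organized as follows. Section \ref{setup} contains the assumptions and the estimator. Upper and lower bounds are stated in Section \ref{theory}, and Section \ref{varest} treats feasible inference. The proofs are in Section \ref{proofs}, and instruments for particular laws are constructed in the Appendix.

\section{The set up}\label{setup}

Let $W$ be a $d'$-dimensional Brownian motion with respect to a filtration $(\f_t)_{t\ge0}$. We fix a constant $M\ge 1$ and an integer $m\ge0$.\\ \\
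{\it Assumption (X):} The processes $a$ and $\sigma$ are progressively measurable and bounded by $M$. For every finite stopping time $s$ and every $h>0$,
\begin{equation}\label{hold}
\E\Big[\sup_{u\le h}\|\sigma_{s+u}-\sigma_s\|^8\Big]\le Mh^4 .
\end{equation}
Condition (\ref{hold}) holds, for some $M$, if $\sigma$ is a bounded continuous It\^o semimartingale with bounded coefficients.

We merge the trades in all assets into one sequence of {\it events}.\\ \\
{\it Assumption (T):}
\begin{itemize}
\item[(T1)] ({\it Random clock}) We have $T_0=0$ and $\Delta_i=T_i-T_{i-1}=G_{T_{i-1}}\xi_i/n$. The process $G$ is adapted and continuous, takes values in $[1/M,M]$ and satisfies (\ref{hold}). The $\xi_i$ are iid copies of a positive variable $\xi$ with mean one, and they are independent of $\f_\infty$. Their law may depend on $n$.
\item[(T2)] ({\it Comparable schemes}) At event $i$ the coordinates in a non-empty set $S_i\subset\{1,\ldots,d\}$ are observed. The sequence $S=(S_i)_{i\ge1}$ is a function of a random element $\mathcal R$ which is independent of $\f_\infty\vee\sigma(\xi_i:i\ge1)$. Given $S_1,\ldots,S_i$, the number of further events needed to observe every coordinate has eighth moment at most $M$.
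\end{itemize}
Clocks of type (T1) are standard; see \cite[Chapter 14]{JP}. Independent Poisson clocks with intensities $nm_1,\ldots,nm_d$, where $m_l>0$ and $\sum m_l=1$, correspond to $G\equiv1$, exponential $\xi$ and iid singletons $S_i$. The data are $T_i$, $S_i$ and $(Y^l_i)_{l\in S_i}$ for $i\le n$, and the target is $[X]_{T_n}$.

The standardized shocks $Z_i=\Delta_i^{-1/2}(W_{T_i}-W_{T_{i-1}})$ are iid standard normal and independent of $(\mathcal R,\xi_1,\xi_2,\ldots)$.\\ \\
{\it Assumption (N):}
\begin{itemize}
\item[(N1)] ({\it Tick time noise}) For arbitrary measurable functions $\phi_j$, which may depend on $n$,
$$\ep_j=\phi_j\big(\mathcal R,\ Z_1,\ldots,Z_n,\ (\xi_i)_{|i-j|\le m}\big).$$
\item[(N2)] ({\it Size}) Whenever $J$ and $J'$ are runs of $h$ successive observations of a coordinate $l$, both lying within the same $L$ successive events,
$$\E\Big[\Big|\frac1h\sum_{j\in J}\ep^l_j-\frac1h\sum_{j\in J'}\ep^l_j\Big|^8\,\Big|\,S\Big]^{1/8}\le M\Big(\frac{\tau_n}{\sqrt h}+\sqrt{\frac Ln}\Big).$$
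\end{itemize}

Condition (N2) serves to define $\tau_n$. {\it Every} noise whose conditional $L^8$ norms are bounded by $s$ satisfies it with $\tau_n=\sqrt n\,s^2$, by the inequality of arithmetic and geometric means. For centered noise that is $m$-dependent in tick time, as in \cite[Remark 3.3]{CPV}, we may take $\tau_n$ of order $s$. A Gaussian random walk with steps of order $n^{-1/2}$ has $\tau_n=0$.

The substantial restriction is (N1). It replaces finite dependence of the noise on itself by finite dependence on the clock. It admits spreads which react to recent waiting times, and any filter of the $Z_i$. It excludes rounding of the price level and long memory in calendar time. Note also that any price component which runs purely in tick time, as in \cite{DT}, counts as noise here.

We now construct the estimator. Choose an integer $k_n$ with
\begin{equation}\label{kn}
1\vee\tau_n\sqrt n\le k_n\le n .
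\end{equation}
A {\it stretch} is a run of events which ends as soon as every coordinate has been observed $k_n$ times in it. We cut the events into consecutive blocks. Each block consists of the following parts, in this order:
\begin{center}
$m$ events, a left stretch, $m$ events, a {\it core} of $k_n$ events,\\
$m$ events, a right stretch, $m$ events, a {\it reserve} of $2k_n$ events.
\end{center}
The reserve is needed only in Section \ref{varest}. Block $b$ has $L_b$ events and core $I_b$, and $\bar b$ blocks are completed by event $n$. All these quantities are functions of $S$. The pre-averaged return $r_b^l$ is the mean of the first $k_n$ observations of $Y^l$ in the right stretch minus the corresponding mean in the left stretch.

To cover heavy tails we allow a truncation level $\kappa_n\in[k_n,\infty]$. Let $\xi^\circ$ have the law of $\xi$ given $\xi\le\kappa_n$, put $\beta_n=\E[\xi1_{\{\xi>\kappa_n\}}]$, and let $\chi_b$ indicate that $\xi_i\le\kappa_n$ throughout block $b$.\\ \\
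{\it Assumption (I):} There are a function $\psi$, called the {\it instrument}, and a number $v_n\in(0,k_n]$ such that
\begin{gather}
\E[\psi(\xi^\circ)]=0,\qquad \E[\psi(\xi^\circ)\sqrt{\xi^\circ}]=0,\qquad \E[\psi(\xi^\circ)\xi^\circ]=1,\label{orth}\\
\E[\psi(\xi^\circ)^2(1+\xi^\circ/k_n)^2]\le M/v_n,\qquad \E[(\xi^\circ)^8]\le Mk_n^7.\label{imom}
\end{gather}
The number $v_n$ measures the irregularity of the clock. Instruments are given in the Appendix. For exponential $\xi$ we take $\kappa_n=\infty$, $v_n=1$ and $\psi(x)$ proportional to $x-1-\frac{\sqrt\pi}{4-\pi}(\sqrt x-\frac{\sqrt\pi}2)$. The estimator is
\begin{equation}\label{IV}
IV^n=\sum_{b=1}^{\bar b}\zeta_b,\qquad \zeta_b=\frac{L_b}{k_n}\,\chi_b\,U_b\,r_br_b^\star,\qquad U_b=\sum_{i\in I_b}\psi(\xi_i).
\end{equation}
The first identity in (\ref{orth}) removes the square of the noise, the second removes its product with the price, and the third retains $\Sigma$. Formula (\ref{IV}) presupposes that $G$ and the law of $\xi$ are known. A version that needs neither is given in Section \ref{varest}. We aim at optimal rates and make no attempt to optimize constants.

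\section{The asymptotic theory}\label{theory}

We begin with a risk bound for finite samples.

\begin{theo}\label{th1}
Under Assumptions (X), (T), (N), (I) and condition (\ref{kn}) we have
$$\E\|IV^n-[X]_{T_n}\|\le C\Big(\frac{k_n}{\sqrt{nv_n}}+\beta_n\Big),$$
where $C$ depends only on $M,m,d,d'$.
\end{theo}

For the lower bounds we fix $G\equiv1$, the law of $\xi$, a law of $S$ satisfying (T2), and a sufficiently large $M$. Let $\mathcal P_n$ be the class of all resulting models which satisfy (X) and (N). Set
\begin{equation}\label{info}
\mathcal I_n=n\inf_{0<\kappa\le\infty}\Big\{\frac{\Var(\xi\wedge\kappa)}{1\vee n\tau_n^2}+\PP(\xi>\kappa)\Big\}.
\end{equation}

\begin{theo}\label{th2}
For every $n$, every entry $(l,l')$ and every estimator $\widehat C$,
$$\sup_{\PP\in\mathcal P_n}\PP\Big(|\widehat C-[X]^{ll'}_{T_n}|\ge\frac{T_n}{4\sqrt{1\vee\mathcal I_n}}\Big)\ge\frac14 .$$
The bound already holds for constant volatility and Gaussian noise independent of the price and the clock.
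\end{theo}

We call $\varrho_n$ the {\it minimax rate} of a class if two conditions are met. Some estimator has error $O_\PP(\varrho_n)$ uniformly over the class. Moreover, for some $c>0$, every estimator of any entry has worst case probability at least $c$ of erring by $c\varrho_n$ or more, for all large $n$.

\begin{cor}\label{cor1}
Let $\tau_n\le1$. The following holds for the class $\mathcal P_n$.
\begin{itemize}
\item[(a)] If the law of $\xi$ is fixed, has a finite eighth moment and at least three points of support, the minimax rate is $\tau_n\vee n^{-1/2}$.
\item[(b)] If $\xi$ is gamma with variance $v_n\in[1,\tau_n\sqrt n]$, the minimax rate is $\tau_n/\sqrt{v_n}$. It equals $n^{-1/4}$ for $\tau_n=1$ and $v_n=\sqrt n$.
\item[(c)] Let $\tau_n=1$ and let the law of $\xi$ be fixed. A uniformly consistent estimator exists if and only if $\E[\xi^2]=\infty$. If $\PP(\xi>x)\asymp x^{-\alpha}$ as $x\to\infty$, with $4/3\le\alpha<2$, the minimax rate is $n^{-(2-\alpha)/4}$.
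\end{itemize}
\end{cor}

\begin{rem}\label{rem1} (Degenerate clocks) \rm
On a deterministic grid with spacings $O(1/n)$, a multiple of the sampled Brownian motion is admissible noise. Hence $[X]$ is not identified. Two possible waiting times do not suffice either. Take $d=1$, $G\equiv1$, constant $\sigma$ and noise increments $n^{-1/2}(\mu Z_i+\nu Z_i')$, with $Z'$ an independent copy of $Z$. The returns have conditional variance $((\sigma\sqrt{\xi_i}+\mu)^2+\nu^2)/n$. Near $(\sigma,\mu,\nu)=(1,0,1)$, a change of $\sigma$ can be offset at two values of $\xi_i$ by changing $\mu$ and $\nu$.
\end{rem}

The proof of Theorem \ref{th2} uses noise with a unit root. The next result shows that random times also help when all persistence and endogeneity are ruled out.\\ \\
{\it Assumption (N$^*$):} The noise is a function of $\mathcal R$. For each coordinate $l$ and all real numbers $c_j$ indexed by its observations,
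$$\E\Big[\Big|\sum_jc_j\ep_j^l\Big|^8\,\Big|\,S\Big]^{1/8}\le M\tau_n\Big(\sum_jc_j^2\Big)^{1/2}.$$
This implies (N), up to the value of $M$. It holds for centered stationary Gaussian noise, independent of everything else, with spectral density $O(\tau_n^2)$.

\begin{theo}\label{th3}
Let $n^{-1/2}\le\tau_n\le1$, and replace (N) by (N$^*$) in the definition of $\mathcal P_n$.
\begin{itemize}
\item[(a)] If $\xi\equiv1$, the minimax rate is $(\tau_n^2/n)^{1/5}$.
\item[(b)] If $\xi$ is gamma with variance $v_n\ge1$ and $\tau_n\sqrt n/(v_n\log n)\to\infty$, the minimax rate is $\min\{\tau_n/\sqrt{v_n},\,(\tau_n^2/n)^{1/5}\}$.
\end{itemize}
\end{theo}

For $\tau_n=1$ the rate in (a) is that of the realised kernel in \cite{BHLS}. For $\tau_n=n^{-1/2}$ it is $n^{-2/5}$, to be compared with $n^{-1/2}$ in Corollary \ref{cor1}(a). Poisson sampling improves on the regular grid when $\tau_n=o(n^{-1/3})$.

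Corollary \ref{cor1} is negative for Poisson sampling and noise of fixed size. The noise responsible for this follows the joint counter of both assets. If each noise follows only its own counter, the random displacement between the two counters becomes a second instrument.

\begin{theo}\label{th4}
Let $d=2$ and assume (X). Suppose that $Y^l_i=X^l_{T^l_i}+\ep^l_i$ is observed at the points $T_1^l<T_2^l<\cdots$ in $[0,1]$ of a Poisson process with intensity $n$, for $l=1,2$, and that the clocks are independent of $\f_\infty$. Let the array $(\ep^l_i)_{l\le 2,\,i\ge1}$ be independent of the price and the clocks, and otherwise arbitrary, subject to (N2) with $\tau_n=1$ and $L$ counted in the ticks of asset $l$.
\begin{itemize}
\item[(a)] If the two clocks are independent, there is an estimator of $[X]^{12}_1$ with error $O_\PP((\log n)^{-1/2})$, uniformly over these models.
\item[(b)] For large $M$, there is no uniformly consistent estimator of $[X]^{11}_1$ or $[X]_1^{22}$. If the two clocks coincide, there is none of $[X]_1^{12}$.
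\end{itemize}
\end{theo}

This is a result on identification, and we do not claim that the logarithmic rate is optimal.

\section{Estimation of variance}\label{varest}

The variance of $IV^n$ depends on the noise in an unknown way and need not converge after scaling. It can nevertheless be estimated by
$$V^n_{ll'}=\sum_{b\le\bar b}(\zeta_b^{ll'})^2 .$$
{\it Assumption (X$^*$):} The processes $X$ and $G$ do not depend on $n$. The filtration $(\f_t)$ is generated by $W$, and $G$ is deterministic and Lipschitz. We have $d\sigma_t=\tilde a_t\,dt+\tilde\sigma_t\,dW_t$ with bounded $\tilde a,\tilde\sigma$, and $a$ and $\tilde\sigma$ are continuous. Finally, $\int_0^{t(1)}\Sigma^{ll}_s\Sigma_s^{l'l'}ds>0$ almost surely, where $t'(u)=G_{t(u)}$ and $t(0)=0$.

\begin{theo}\label{th5}
Assume (X$^*$) and the conditions of Theorem \ref{th1}, with $\kappa_n=\infty$, $v_n\ge1$, $\E[\xi^8]\le Mv_n^7$ and $\E[\psi(\xi)^8]\le M/v_n$. If $k_n/v_n\to\infty$ and $k_n/n\to0$, then $V^n_{ll'}=O_\PP(k_n^2/(nv_n))$ and
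$$\frac{IV^n_{ll'}-[X]^{ll'}_{T_n}}{\sqrt{V^n_{ll'}}}\schw N(0,1).$$
\end{theo}

The moment conditions hold in cases (a) and (b) of Corollary \ref{cor1}. The resulting intervals have the optimal order of length if $\tau_n\sqrt n/v_n\to\infty$. Otherwise they exceed it by a factor which may diverge arbitrarily slowly.

We next dispense with knowledge of the clock. Define
$$w(x,y,z)=\frac{(\sqrt x-\sqrt y)(\sqrt x-\sqrt z)(\sqrt y-\sqrt z)^2}{(x+y+z)^2}.$$
Assign to each $i\in I_b$ two events $i',i''$ in the reserve of block $b$, by a fixed rule which uses no event twice. With $w_i=w(\Delta_i,\Delta_{i'},\Delta_{i''})$ we set
\begin{equation}\label{IV2}
\widetilde{IV}^n=\frac{T_n}{\sum_bL_b\sum_{i\in I_b}w_i\Delta_i}\ \sum_bL_b\Big(\sum_{i\in I_b}w_i\Big)r_br_b^\star .
\end{equation}

\begin{theo}\label{th6}
Assume (X), (T), (N) and (\ref{kn}). Let $\xi$ have a fixed law with a finite eighth moment and at least three points of support.
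\begin{itemize}
\item[(a)] If $k_n$ is bounded, then $\widetilde{IV}^n-[X]_{T_n}=O_\PP(n^{-1/2})$.
\item[(b)] If (X$^*$) holds, $k_n\to\infty$ and $k_n/\sqrt n\to0$, the conclusions of Theorem \ref{th5} hold for $\widetilde{IV}^n$ with $v_n=1$. Here $V^n_{ll'}$ is formed from the summands of (\ref{IV2}), including the common factor.
\end{itemize}
\end{theo}

In part (a) the process $G$ may be random, unobserved and correlated with $\sigma$ and $W$.

\section{Proofs}\label{proofs}

We write $k,v,\kappa,\beta,\tau$ without the index $n$, and put $\psi_i=\psi(\xi_i)$ and $\rho=k/\sqrt{nv}$. Note that $\sqrt{k/n}=\rho\sqrt{v/k}\le\rho$. The letters $c,C$ denote positive constants.

Each stretch is covered by $k$ of the waiting periods in (T2), so Minkowski's inequality gives $\E[L_b^8]\le Ck^8$. As $\bar b\le n/k$, it follows that
\begin{equation}\label{Lsum}
\E\Big[\sum_{b\le\bar b+1}L_b^p\Big]\le Cnk^{p-1},\qquad 1\le p\le8 .
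\end{equation}
All estimates for a single block are conditional on $S$. Sums over blocks are then averaged by means of (\ref{Lsum}).

\subsection{Preliminary results}

Let $e_b$ be the last event of block $b$, with $e_0=0$, and set
$$t_b=T_{e_{b-1}},\qquad \varsigma_b=\sigma_{t_b}\sqrt{G_{t_b}},\qquad \Gamma_b=\sum_{e_{b-1}<i\le e_b}\xi_i .$$
We also need the paths $B_i(u)=\Delta_i^{-1/2}(W_{T_{i-1}+u\Delta_i}-W_{T_{i-1}})$, $u\in[0,1]$, so that $Z_i=B_i(1)$. Let $\mathcal K_b$ be generated by $\mathcal R$, by $(\xi_i)_{i\le e_b}$, and by $W$ and all coefficient processes stopped at $T_{e_b}$. The larger $\sigma$-field $\mathcal H_b=\mathcal K_b\vee\sigma(B_i:i\ge1)$ also contains all future price shocks.

\begin{lem}\label{lem1}
The $\sigma$-field $\mathcal K_b$ and the sequences $(\xi_i)_{i>e_b}$ and $(B_i)_{i>e_b}$ are mutually independent. In particular, $(\xi_i)_{i>e_b}$ is independent of $\mathcal H_b$.
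\end{lem}
{\it Proof:} The process $W$ is a Brownian motion for $\overline\f_t=\f_t\vee\sigma(\mathcal R,\xi_1,\xi_2,\ldots)$. In this filtration the $T_i$ are stopping times and $\Delta_i$ is known at time $T_{i-1}$. Thus $(B_i)_{i>e_b}$ are iid Brownian motions, independent of $\overline\f_{T_{e_b}}$. This $\sigma$-field contains both $\mathcal K_b$ and $(\xi_i)_{i>e_b}$. These two are independent because $\mathcal K_b\subset\f_\infty\vee\sigma(\mathcal R,\xi_1,\ldots,\xi_{e_b})$. \qed\\

We can write $r^l_b=\sum_ig_i^l(X^l_{T_i}-X^l_{T_{i-1}})+\overline\ep^l_b$, where the sum runs over block $b$ and $\overline\ep_b$ is the difference of the two noise averages. The weights $g_i^l\in[0,1]$ are functions of $S$. They equal one on the core and vanish on the reserve. Freezing the coefficients gives
$$\tilde r_b^l=\frac1{\sqrt n}\sum_ig_i^l\sqrt{\xi_i}\,(\varsigma_bZ_i)^l+\overline\ep_b^l,\qquad \tilde\zeta_b=\frac{L_b}k\chi_bU_b\tilde r_b\tilde r_b^\star .$$
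By (N1) and the separating runs of $m$ events, $\overline\ep_b$ is a function of $\mathcal R$, of $Z_1,\ldots,Z_n$, and of those $\xi_i$ in block $b$ which belong neither to the core nor to the reserve. Hence $\tilde\zeta_b$ is $\mathcal H_b$-measurable. Moreover, for each $i\in I_b$,
\begin{equation}\label{lin}
\tilde r_b=\alpha_i+n^{-1/2}\sqrt{\xi_i}\,\varsigma_bZ_i,
\end{equation}
where $\alpha_i$ is a function of $\mathcal H_{b-1}$ and of the other $\xi_j$ in the block.

\begin{lem}\label{lem2}
We have $\|\chi_b\Gamma_b\|_8\le CL_b$ and
$$\|\chi_br_b\|_8+\|\chi_b\tilde r_b\|_8+\|\chi_b\alpha_i\|_8\le C\sqrt{L_b/n},\qquad \|\chi_b(r_b-\tilde r_b)\|_8\le CL_b/n$$
for $b\le\bar b$. Furthermore, after averaging over $S$,
\begin{equation}\label{riem}
\E\Big\|\sum_{b\le\bar b}\frac{L_b}n\varsigma_b\varsigma_b^\star-[X]_{T_n}\Big\|\le C\big(\sqrt{k/n}+\beta\big).
\end{equation}
Of Assumption (I), only the bound on $\E[(\xi^\circ)^8]$ is used.
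\end{lem}
{\it Proof:} Rosenthal's inequality and $\E[\xi^\circ]\le1$ give $\E[\chi_b\Gamma_b^8]\le C(L_b^8+L_bk^7)$. Now condition on $\mathcal R$ and all $\xi_i$. The block lasts at most $M\Gamma_b/n$ units of time. The price parts of $\tilde r_b$ and $\alpha_i$ have $L^8$ norm at most $C\sqrt{\Gamma_b/n}$. On $(T_{i-1},T_i]$, the $l$th coordinate of $r_b-\tilde r_b$ accumulates $g_i^l$ times that of
$$a_t\,dt+\Big(\sigma_t-\sigma_{t_b}\sqrt{G_{t_b}/G_{T_{i-1}}}\Big)dW_t .$$
By the Burkholder inequality and (\ref{hold}), its $L^8$ norm is at most $C\Gamma_b/n$. Without this conditioning, (N2) and (\ref{kn}) give $\|\overline\ep_b\|_8\le C\sqrt{L_b/n}$. The moment bounds follow.

We turn to (\ref{riem}). The increment of $[X]$ over block $b$ is always bounded by $C\Gamma_b/n$. On $\{\chi_b=1\}$ it differs from $\Gamma_b\varsigma_b\varsigma_b^\star/n$ by at most $C(L_b/n)^{3/2}$ in $L^1$. Put $p_b=\PP(\xi\le\kappa)^{L_b}$. Then $1-p_b\le L_b\beta/k$ and $1-\E[\xi^\circ]\le\beta$, so that
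$$\E[(1-\chi_b)\Gamma_b]=L_b-\E[\chi_b\Gamma_b]=L_b(1-p_b\E[\xi^\circ])\le2L_b^2\beta/k .$$
The variables $(\chi_b\Gamma_b-\E[\chi_b\Gamma_b])\varsigma_b\varsigma_b^\star/n$ are $(\mathcal K_b)$-martingale differences with second moments at most $C(L_b/n)^2$. The incomplete block contributes at most $CL_{\bar b+1}/n$, which has mean $O(\sqrt{k/n})$ by (\ref{Lsum}) with $p=2$. Summation completes the proof. \qed

\subsection{Proof of Theorem \ref{th1}}\label{pf1}

Given $\mathcal H_{b-1}$ and $\chi_b=1$, the $\xi_i$ in block $b$ are iid with the law of $\xi^\circ$. In particular $\|\chi_bU_b\|_2\le C\sqrt{k/v}$. Lemma \ref{lem2} therefore yields
\begin{equation}\label{freeze}
\E\sum_b\|\zeta_b-\tilde\zeta_b\|\le C\,\E\sum_b\frac{L_b}k\sqrt{\frac kv}\Big(\frac{L_b}n\Big)^{3/2}\le C\rho .
\end{equation}

By (\ref{lin}), the matrix $\tilde r_b\tilde r_b^\star$ is a quadratic polynomial in $\sqrt{\xi_i}$ for each $i\in I_b$. By (\ref{orth}), integration against $\psi_i$ extracts its leading coefficient. This gives the key identity
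\begin{equation}\label{key}
\mu_b:=\E[\tilde\zeta_b|\mathcal H_{b-1}]=p_b\,\frac{L_b}{kn}\sum_{i\in I_b}\varsigma_bZ_iZ_i^\star\varsigma_b^\star ,
\end{equation}
in which the noise does not appear. The variables $\mu_b-p_bL_b\varsigma_b\varsigma_b^\star/n$ are $(\mathcal K_b)$-martingale differences with second moments at most $CL_b^2/(kn^2)$. Together with $1-p_b\le L_b\beta/k$ and (\ref{riem}), this shows that
\begin{equation}\label{mean}
\E\Big\|\sum_b\mu_b-[X]_{T_n}\Big\|\le C\big(\sqrt{k/n}+\beta\big).
\end{equation}

It remains to bound the $(\mathcal H_b)$-martingale $\sum_b(\tilde\zeta_b-\mu_b)$. Fix an entry and put $F_b=\tilde r_b^l\tilde r_b^{l'}$. From (\ref{lin}), (\ref{imom}) and Lemma \ref{lem2} we obtain
$$\E[\chi_b\psi_i^2F_b^2]\le\frac Cv\Big(\E[\chi_b\|\alpha_i\|^4]+\frac{k^2}{n^2}\Big)\le\frac{CL_b^2}{vn^2}.$$
For distinct $i,j\in I_b$, the variable $F_b^2$ is a polynomial of total degree four in $(\sqrt{\xi_i},\sqrt{\xi_j})$. By (\ref{orth}), only the monomial $\xi_i\xi_j$ survives integration against $\psi_i\psi_j$. Its coefficient is bounded by $Cn^{-2}\|Z_i\|^2\|Z_j\|^2$. As $v\le k\le L_b$, we conclude that
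$$\E\|\tilde\zeta_b\|^2\le C\frac{L_b^2}{k^2}\Big(\frac{kL_b^2}{vn^2}+\frac{k^2}{n^2}\Big)\le\frac{CL_b^4}{kvn^2}.$$
By (\ref{Lsum}) the sum over $b$ has mean at most $C\rho^2$. \qed

\subsection{Proof of Theorem \ref{th2} and Corollary \ref{cor1}}\label{pf2}

We take all coordinates of $X$ equal, and likewise those of the noise. This reduces the problem to $d=1$. Let $X_0=Y_0=0$ and work with the returns $\sqrt n(Y_i-Y_{i-1})$, $i\le n$. Put $D=\mathrm{diag}(\xi_1,\ldots,\xi_n)$ and $q=\tau\sqrt n$. Define the symmetric matrix $\Lambda$ by
$$x^\star\Lambda x=\sum_{i=1}^n(x_i-x_{i+1})^2,\qquad x_{n+1}=0 .$$
Given the clock, a price with constant volatility $\sigma$ contributes $\sigma^2D$ to the covariance matrix of the returns. White noise of variance $\tau^2$ contributes $q^2\Lambda$, and a random walk with steps of variance $1/n$ contributes the identity $I$.

Let $A=I+q^2\Lambda$. Telescoping gives $x_i^2\le2\|x\|(x^\star\Lambda x)^{1/2}$, and hence
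\begin{equation}\label{green}
(A^{-1})_{ii}=\sup_{x\ne0}\frac{x_i^2}{x^\star Ax}\le\frac1{1\vee q}.
\end{equation}
If $E$ is diagonal with iid centered entries of variance $s^2$, it follows that
\begin{equation}\label{frob}
\E\|A^{-1/2}EA^{-1/2}\|_F^2=s^2\sum_i(A^{-1})_{ii}^2\le\frac{ns^2}{1\vee q^2},
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. Recall also that the two Kullback--Leibler divergences between $N(0,C_0)$ and $N(0,C_1)$ add up to
\begin{equation}\label{KL}
\tfrac12\|C_0^{-1/2}(C_1-C_0)C_1^{-1/2}\|_F^2 .
\end{equation}

Choose $\kappa$ such that $n$ times the expression in braces in (\ref{info}) is at most $2(1\vee\mathcal I_n)$. Set $\bar\xi=\E[\xi\wedge\kappa]\le1$ and $\delta=\frac12(1\vee\mathcal I_n)^{-1/2}$. In both of the following models the noise is Gaussian white noise of variance $\tau^2$ plus an independent Gaussian random walk.
\begin{itemize}
\item Under $\PP_0$ we have $\sigma^2=1$, and the steps have variance $(1+\delta\bar\xi)/n$.
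\item Under $\PP_1$ we have $\sigma^2=1+\delta$, and the steps have variance $1/n$.
\end{itemize}
Both models lie in $\mathcal P_n$. Their conditional covariance matrices satisfy $C_0,C_1\ge A+D$ and
$$C_1-C_0=\delta(D\wedge\kappa-\bar\xi I)+\delta(D-\kappa)_+ .$$
To the first term we apply (\ref{frob}). The matrix $C_0^{-1/2}(D-\kappa)_+C_1^{-1/2}$ has operator norm at most one and rank $\sharp\{i:\xi_i>\kappa\}$. So (\ref{KL}) has mean at most $2\delta^2(1\vee\mathcal I_n)=1/2$. By Pinsker's inequality the two laws of the data are within total variation distance $1/2$. The targets are $T_n$ and $(1+\delta)T_n$, and Theorem \ref{th2} follows.

In each part of the corollary $T_n\to1$ in probability. For the lower bounds we take $\kappa=\infty$ in (\ref{info}), which covers (a), (b) and the case of finite variance in (c). For the polynomial tail, $\kappa=\sqrt n$ gives $\mathcal I_n\le Cn^{1-\alpha/2}$.

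The upper bounds follow from Theorem \ref{th1} with $k=\lceil1\vee\tau\sqrt n\rceil$ and the instruments of the Appendix. If $\E[\xi^2]=\infty$ and $\tau=1$, then $v\to\infty$ and $\beta\to0$, which gives consistency. For the polynomial tail we have $v\asymp n^{1-\alpha/2}$ and $\beta\asymp n^{(1-\alpha)/2}$. Thus $\beta=O(\rho)$ when $\alpha\ge4/3$. \qed

\subsection{Proof of Theorem \ref{th3}}

\subsubsection{The upper bounds}

The rate $\tau/\sqrt v$ comes from Theorem \ref{th1}. For the other rate we take $k=\lceil n^{3/5}\tau^{4/5}\rceil$, which satisfies (\ref{kn}), and $\kappa=\infty$. We use the estimator
$$\sum_b\lambda_br_b^lr_b^{l'},\qquad \lambda_b=\frac{L_b}{\sum_ig_i^lg_i^{l'}}\le\frac{L_b}k .$$
By Lemma \ref{lem2}, replacing $r_b$ by $\tilde r_b$ costs $O(\sqrt{k/n})$ in $L^1$. Under (N$^*$) the noise is $\mathcal K_0$-measurable, so that
$$\E[\lambda_b\tilde r_b^l\tilde r_b^{l'}|\mathcal K_{b-1}]=\frac{L_b}n(\varsigma_b\varsigma_b^\star)^{ll'}+\lambda_b\overline\ep_b^l\overline\ep_b^{l'}.$$
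The martingale part has $L^2$ norm $O(\sqrt{k/n})$. The noise products add up to $O(n\tau^2/k^2)$ in $L^1$. Both bounds are of order $(\tau^2/n)^{1/5}$, and (\ref{riem}) finishes the argument.

\subsubsection{The lower bounds}

We keep the notation of Section \ref{pf2}. The eigenvalues of $\Lambda$ are
$$4\sin^2\frac{(2j-1)\pi}{4n+2}\ge\frac{4j^2}{9n^2},\qquad j=1,\ldots,n.$$
Put $J=\lceil2(n/\tau^2)^{2/5}\rceil$, and let $\Pi$ project onto the eigenvectors with $j>J$. For $\delta\le(\tau^2/n)^{1/5}$ we then have $\delta\Pi\le q^2\Lambda$. Hence Gaussian noise whose returns have covariance $q^2\Lambda+\delta\Pi$ has covariance at most $2\tau^2I$, and it satisfies (N$^*$). We compare
$$C_0=D+q^2\Lambda+\delta\Pi\qquad\mbox{and}\qquad C_1=(1+\delta)D+q^2\Lambda .$$

We claim that $D+q^2\Lambda\ge cA$ with probability tending to one. This is trivial in case (a). In case (b), split $\{1,\ldots,n\}$ into intervals of lengths $\ell\in[q/2,2q]$. By the exponential inequality for the lower tail of sums of non-negative variables, the sum of the $\xi_i$ over an interval is below $\ell/2$ with probability at most $\exp(-\ell/(8(1+v)))$. Since $q/(v\log n)\to\infty$, with probability tending to one this happens on no interval. On each interval we then have
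$$\sum x_i^2\le2\ell\min x_i^2+2\ell^2\sum(x_i-x_{i+1})^2\le4\sum\xi_ix_i^2+8q^2\sum(x_i-x_{i+1})^2,$$
which proves the claim.

Now $C_1-C_0=\delta(D-I)+\delta(I-\Pi)$ and $A\ge I$. On the event of the claim, (\ref{KL}) therefore has mean at most $C\delta^2(\Var(\xi)/\tau^2+J)$, by (\ref{frob}). We take $\delta$ to be a small multiple of $(\Var(\xi)/\tau^2+J)^{-1/2}$ and conclude as before. \qed

\subsection{Proof of Theorem \ref{th4}}

Part (b) follows from the two models of Section \ref{pf2} with $\tau=1$ and a small fixed $\delta$. We apply them to the first $2n$ ticks, which cover $[0,1]$ with probability tending to one. For a variance, the other price and its noise are set to zero.

\subsubsection{The estimator}

Put $k=\lceil\sqrt n\rceil$, $g(u)=(1-|u|)_+$ and
$$\overline Y^l_j=\frac1k\sum_{i=0}^{k-1}(Y^l_{j+i}-Y^l_{j-k+i})=\sum_ig\Big(\frac{i-j}k\Big)(Y_i^l-Y^l_{i-1}).$$
Let $h$ be a power of two in $[n^{0.6},n^{0.9}]$, and consider the cells of indices $(zh,(z+1)h]$ for $1\le z\le\lfloor n/h\rfloor-2$. For $j$ in cell $z$, let $\hat t_j$ be the linear interpolation between $T^2_{zh}$ and $T^2_{(z+1)h}$. Let $j^*$ be the number of ticks of the first asset up to time $\hat t_j$. Define
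$$d_j=n(T_j^2-\hat t_j),\qquad \delta_z=d_{(z+1/2)h},\qquad Q_j=\overline Y_j^2\big(\overline Y^1_{j^*+k}-\overline Y^1_{j^*-k}\big),$$
with $Q_j=0$ if $j^*\le2k$. The two assets are thus deliberately misaligned by $d_j$ ticks, and $Q_j$ measures the resulting lead or lag.

Let $\sum_j^{(z)}$ denote summation over the multiples of $k$ in cell $z$. The $d_j$ are centered linear forms in the exponential waiting times of the cell, and
$$\E[\delta_zd_j]=\tfrac12\min\{j-zh,(z+1)h-j\}.$$
Therefore $\pi_z:=h/\sum_j^{(z)}\E[\delta_zd_j]$ is of order $k/h$. We set
$$H_h=\sum_z\pi_z\delta_z\sum\nolimits_j^{(z)}Q_j .$$
The estimator is the average of $H_h$ over the admissible values of $h$, whose number is of order $\log n$.

\subsubsection{The noise part}

Let $N_h$ be $H_h$ computed from the noise alone. Let $\mathcal D_h$ be generated by the noise, the first clock and $(T^2_{zh})_{z\ge1}$. The noise parts of the $Q_j$ are $\mathcal D_h$-measurable. Given both clocks, they have $L^2$ norm $O(n^{-1/2})$ by (N2). Given $\mathcal D_h$, the $\delta_z$ are independent, and they are symmetric by exchangeability. Thus $\E[N_h|\mathcal D_h]=0$ and
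$$\E[N_h^2]\le C\,\frac nh\Big(\frac kh\Big)^2h\,\Big(\frac hk\Big)^2\frac1n=C .$$
Since $N_h$ is $\mathcal D_{h/2}$-measurable, the $N_h$ are martingale differences as $h$ decreases. Their average is $O_\PP((\log n)^{-1/2})$.

\subsubsection{The remaining parts}

We work on the event that, for both clocks and all $0\le i<j\le2n$,
$$|n(T_j^l-T^l_i)-(j-i)|\le\sqrt{j-i}\,\log^2n .$$
Its probability tends to one, and on it all observations used lie in $[0,1]$ for large $n$. We write $\widetilde O$ for bounds in $L^1$ on this event, up to powers of $\log n$. Pathwise, $|d_j|\le C\sqrt h\log^2n$. As functions of time, the weights in $\overline Y_j^2$ and $\overline Y^1_{j^*\pm k}$ are within $Ck^{-1/2}\log^2n$ of $g(u-d_j/k)$ and $g(u\mp1)$ respectively, where $u=n(t-\hat t_j)/k$.

The convolution $g*g$ is even and twice continuously differentiable, with $(g*g)'(1)=-1/2$. Hence
$$\int g(u-y)\big(g(u-1)-g(u+1)\big)du=y+O(y^2).$$
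We condition on the clocks and the noise and apply It\^o's formula. Using (X), we find that $Q_j$ minus its noise part equals
$$\frac{d_j}n\Sigma^{12}_{\hat t_j}+M_j+\widetilde O\Big(\frac h{kn}+\frac{\sqrt k}n\Big).$$
The terms involving the drift and the variation of $\Sigma$ are of order $(k/n)^{3/2}\asymp\sqrt k/n$ and are included in the remainder. The variable $M_j$ collects the stochastic integrals, including those multiplied by noise. It is a martingale increment over an interval within distance $3k/n$ of $\hat t_j$, and it has $L^2$ norm $O(k/n)$. These intervals have bounded overlap.

There are $O(n/k)$ indices $j$, each with weight $|\pi_z\delta_z|\le Ckh^{-1/2}\log^2n$. Replacing also $\Sigma_{\hat t_j}$ by $\Sigma_{zh/n}$, we arrive at
$$H_h-N_h=\sum_z\frac hn\,\Sigma^{12}_{zh/n}\,\frac{\delta_z\sum_j^{(z)}d_j}{\E[\delta_z\sum_j^{(z)}d_j]}+\widetilde O\Big(\sqrt{\frac hn}+\sqrt{\frac kh}\Big).$$
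The ratios are independent of each other and of $\Sigma$. They have mean one and bounded variance. So the sum is $[X]_1^{12}+\widetilde O(\sqrt{h/n})$. Altogether $H_h-N_h=[X]^{12}_1+\widetilde O(n^{-1/20})$, uniformly in $h$, and part (a) follows. \qed

\subsection{Proof of Theorem \ref{th5}}

We proceed in three steps. First we sharpen (\ref{freeze}). Then we bound the conditional variance from below. Finally we show that the martingale part is asymptotically mixed normal, jointly with the volatility.

Now $\chi_b=p_b=1$. Interpolation gives $\E[\xi^p]\le Cv^{p-1}$ for $1\le p\le8$, and Rosenthal's inequality gives $\|U_b\|_8\le C\sqrt{k/v}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{psimom}
|\E[\psi(\xi)\xi^{3/2}]|\le C\sqrt v,\qquad \E[\psi(\xi)^2]\ge c/v .
\end{equation}
Put $s_i=\sqrt{\xi_i}-\E\sqrt\xi$. Then $\E[\psi_is_i]=0$ and
$$1=\E[\psi_is_i^2]\le\E[\psi_i^8]^{1/8}\,\E[s_i^2]^{6/7}\,\E[s_i^{16}]^{1/56}\le C\,\E[s_i^2]^{6/7},$$
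so that $\E[s_i^2]\ge c$. Moreover $\max_b\Gamma_b/n\to0$ in probability. Since (T1) is an Euler scheme for $t(\cdot)$, we also have $T_{\lfloor nu\rfloor}\to t(u)$ in probability, uniformly in $u\le1$.

\subsubsection{The approximation error}

On block $b$ define a process $W^b$ by $W^b_{t_b}=0$ and $dW^b=(G_{t_b}/G_{T_{i-1}})^{1/2}dW$ on $(T_{i-1},T_i]$. The first order correction to $\tilde r_b$ is
$$\hat r_b^l=\sum_ig_i^l\Big(\frac{\xi_i}nG_{t_b}a_{t_b}+\int_{T_{i-1}}^{T_i}(\tilde\sigma_{t_b}W_t^b)\,dW_t^b\Big)^l .$$
Consider the event that $\sum_{i\le n}\xi_i\le2n$ and $\max_b\Gamma_b\le\eta n$, for a fixed $\eta\in(0,1)$. Its probability tends to one. On it, as in Lemma \ref{lem2}, the difference $r_b-\tilde r_b-\hat r_b$ has $L^4$ norm at most
$$C(\omega(M\eta)+\sqrt\eta)L_b/n .$$
Here $\omega$ is the $L^8$ norm of the modulus of continuity of $(a,\tilde\sigma)$ on $[0,2M]$, so $\omega(0+)=0$. Arguing as in (\ref{freeze}) and letting $\eta\to0$, we obtain
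\begin{equation}\label{first}
\sum_b(\zeta_b-\tilde\zeta_b)=\sum_b\frac{L_b}kU_b(\tilde r_b\hat r_b^\star+\hat r_b\tilde r_b^\star)+o_\PP(\rho).
\end{equation}

The $(\mathcal H_b)$-martingale part of the sum on the right has second moment $O(\rho^2k/n)$. For the compensator, note that on $(T_{i-1},T_i]$ the increments of $W^b$ trace the path $(G_{t_b}\xi_i/n)^{1/2}B_i$. For $i\in I_b$ we can therefore write
$$\hat r_b=\gamma_0+\gamma_1\sqrt{\xi_i}+\gamma_2\xi_i,\qquad \|\gamma_1\|_2\le C\sqrt{L_b}/n,\quad\|\gamma_2\|_2\le C/n,$$
where the coefficients are functions of $\mathcal H_{b-1}$ and the other $\xi_j$. We multiply by (\ref{lin}) and integrate against $\psi_i$. Only the powers $\xi_i$ and $\xi_i^{3/2}$ survive, and by (\ref{psimom}) the result is at most $C\sqrt{L_b}\,n^{-3/2}$ in $L^1$. So the compensator is $O_\PP(\sqrt{k/n})=o_\PP(\rho)$. With (\ref{mean}) we get
\begin{equation}\label{red}
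IV^n_{ll'}-[X]^{ll'}_{T_n}=\sum_bD_b+o_\PP(\rho),\qquad D_b=\tilde\zeta_b^{ll'}-\mu_b^{ll'} .
\end{equation}

Lemma \ref{lem2} and (\ref{key}) also give $\E\sum_b(\zeta_b^{ll'}-D_b)^2\le C(\rho^2+1)k/n=o(\rho^2)$. Since $U_b$ is independent of $\overline\ep_b$, we have
$$\E[U_b^4\|\tilde r_b\|^8]\le C\big(\E[U_b^4]\,\E\|\overline\ep_b\|^8+n^{-4}\E[U_b^4\Gamma_b^4]\big)\le C(k/v)^2(L_b/n)^4 .$$
Consequently
\begin{equation}\label{lyap}
\rho^{-2}\,\E\sum_bD_b^2\le C,\qquad \rho^{-4}\,\E\sum_bD_b^4\le Ck/n\to0 .
\end{equation}
It follows that $V^n_{ll'}$, $\sum_bD_b^2$ and $\sum_b\E[D_b^2|\mathcal H_{b-1}]$ are $O_\PP(\rho^2)$ and agree up to $o_\PP(\rho^2)$.

\subsubsection{The noise cannot make the variance degenerate}

Put $x_j=(\varsigma_bZ_j)^l$ and $y_j=(\varsigma_bZ_j)^{l'}$. Expanding $D_b$ in the variables of the core, we find the term
$$\frac{L_b}{kn}\sum_{i,j,j'\in I_b\ \mathrm{distinct}}\psi_is_js_{j'}x_jy_{j'} .$$
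Every other term involves at most two core indices and is conditionally orthogonal to this one. As $\E[\psi_is_i]=0$, we obtain
$$\E[D_b^2|\mathcal H_{b-1}]\ge\frac{L_b^2(k-2)}{k^2n^2}\,\E[\psi_1^2]\,\E[s_1^2]^2\sum_{j\ne j'}(x_j^2y_{j'}^2+x_jy_jx_{j'}y_{j'}).$$
The last sum is non-negative. Divided by $k^2$, it is at least $G_{t_b}^2\Sigma^{ll}_{t_b}\Sigma^{l'l'}_{t_b}$, up to an error $O(k^{-1/2})$ in $L^1$. Using $L_b\ge k$ and (\ref{psimom}), we conclude that
\begin{equation}\label{nondeg}
\rho^{-2}V^n_{ll'}\ge c\int_0^1\Sigma^{ll}_{t(u)}\Sigma^{l'l'}_{t(u)}\,du-o_\PP(1).
\end{equation}

\subsubsection{The limit theorem}\label{lim}

We can write $D_b=\rho\langle\theta(\varsigma_b),N_b\rangle$, where $\theta(x)$ is the vector of monomials of degree at most two in the entries of $x$. Given $\mathcal A=\sigma(\mathcal R,Z_1,\ldots,Z_n)$, the vector $N_b$ is a centered function of the $\xi_i$ in block $b$. So the $N_b$ are conditionally independent. The bounds (\ref{lyap}) remain true with any fixed matrix in place of $\varsigma_b$. Hence they hold for $\rho\|N_b\|$ in place of $D_b$.

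Fix an integer $P$, and assign block $b$ to group $p\in\{0,\ldots,P-1\}$ if $p/P\le e_{b-1}/n<(p+1)/P$. In group $p$, replace $\varsigma_b$ by the value of $\sigma\sqrt G$ at event $\lceil np/P\rceil$, which is $\mathcal H_{b-1}$-measurable. By continuity of $\sigma$ and Lenglart's inequality, the resulting change in $(\rho^{-1}\sum D_b,\rho^{-2}\sum D_b^2)$ tends to zero in probability as $n\to\infty$ and then $P\to\infty$. By (\ref{lyap}) the new pair equals
\begin{equation}\label{pair}
\big(\langle\Theta,N^n\rangle,\ \langle\Theta,C^n\Theta\rangle\big)+o_\PP(1).
\end{equation}
Here $\Theta$ collects the vectors $\theta(\sigma_{t(p/P)}\sqrt{G_{t(p/P)}})$ and $N^n$ collects the group sums of the $N_b$. The covariance matrix $C^n$ of $N^n$ given $\mathcal A$ is tight.

The vector $\Theta$ is a function of the Brownian motion $\widetilde W_u=\int_0^{t(u)}G_s^{-1/2}dW_s$, $u\le1$. This is the limit in probability of $\widetilde W^n_u=n^{-1/2}\sum_{j\le nu}\sqrt{\xi_j}Z_j$. We show that the conditional covariance of $N^n$ and $\widetilde W_u^n$ vanishes asymptotically.

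Compute $F_b=\tilde r_b^l\tilde r_b^{l'}$ with a fixed matrix in place of $\varsigma_b$, and let $i\in I_b$. For $j\ne i$, integrating over $\xi_i$ first shows that $\E[\psi_iF_bs_j|\mathcal A]=0$. For $j=i$ we use (\ref{lin}), $\E[\psi_is_i]=0$ and (\ref{psimom}) to get
\begin{equation}\label{cross}
\|\E[\psi_iF_bs_i|\mathcal A]\|_2\le C\sqrt{L_b}/n .
\end{equation}
The covariance is therefore at most $C\rho^{-1}\E\sum_b(L_b/n)^{3/2}\le C\sqrt{v/k}$ in $L^1$, and this tends to zero.

The block sums of $n^{-1/2}s_jZ_j$ satisfy Lyapunov's condition as well. We apply the central limit theorem for independent summands conditionally on $\mathcal A$. For every vector $x$ and every linear functional $\ell$ of finitely many values of a path, it yields
$$\E[e^{i\langle x,N^n\rangle+i\ell(\widetilde W^n)}|\mathcal A]-e^{-\langle x,C^nx\rangle/2}\,\E[e^{i\ell(\widetilde W^n)}|\mathcal A]\to0$$
in probability. Thus every subsequential limit in law of $(N^n,C^n,\widetilde W)$ has the form $((C^\infty)^{1/2}\mathcal N,C^\infty,\widetilde W)$, where $\mathcal N$ is standard normal and independent of $(C^\infty,\widetilde W)$. Since $\Theta$ is a fixed measurable function of $\widetilde W$, it can be included in the convergence.

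In any such limit, the first component of (\ref{pair}) is conditionally centered normal, with the second component as its variance. Letting $P\to\infty$ and using (\ref{red}) and (\ref{nondeg}), we obtain the theorem. \qed

\subsection{Proof of Theorem \ref{th6}}

Put $\mathcal V=(\sqrt x-\sqrt y)(\sqrt x-\sqrt z)(\sqrt y-\sqrt z)$. By the formula for second divided differences, the sums of $w$, $w\sqrt x$ and $wx$ over the cyclic permutations of $(x,y,z)$ are $0$, $0$ and $\mathcal V^2/(x+y+z)^2$. Hence $c_0=\E[w(\xi_1,\xi_2,\xi_3)\xi_1]$ is positive. By exchangeability, the bounded variables
$$\psi_i=w(\xi_i,\xi_{i'},\xi_{i''})/c_0$$
satisfy (\ref{orth}) and (\ref{imom}) with $\kappa=\infty$ and $v=1$.

The pairs $(\xi_i,\psi_i)$, $i\in I_b$, are iid, and the reserve enters neither $\tilde r_b$ nor $\hat r_b$. The proofs of Theorems \ref{th1} and \ref{th5} therefore apply to (\ref{IV}) with these $\psi_i$, with one addition. In Section \ref{lim} the indices $j=i'$ and $j=i''$ also contribute to the covariance. For them,
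$$\E[\psi_iF_bs_j|\mathcal A]=\E[\psi_is_j]\,\E[F_b|\mathcal A]+O(\sqrt{L_b}/n)\quad\mbox{in }L^2 .$$
The constant $\E[\psi_is_j]$ is the same for all these pairs, and a sum of at most $2k$ of the $Z_j$ has $L^2$ norm $O(\sqrt k)$. So the contribution has the same order as that of (\ref{cross}).

It remains to pass from $\psi_i$ to $w_i$. The function $w$ is homogeneous of degree zero and smooth in $(\sqrt x,\sqrt y,\sqrt z)$ away from the origin. Therefore $|w_i-c_0\psi_i|\le CO_b$, where $O_b$ is the oscillation of $G$ on block $b$. We have $\|O_b\|_4\le C\sqrt{L_b/n}$ in general, and $\|O_b\|_4\le CL_b/n$ if $G$ is Lipschitz.

Using $w_i/c_0$ in place of $\psi_i$ changes $\zeta_b$ by at most $CL_b^2\|O_b\|_4/n$ in $L^2$. The total change is $O_\PP(n^{-1/2})$ in case (a). In case (b) it is $O_\PP(k^2/n)=o_\PP(\rho)$, and the squared changes add up to $O_\PP(k^5/n^3)=o_\PP(\rho^2)$. Finally, freezing $G$ and arguing as for (\ref{riem}), we find
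$$\sum_b\frac{L_b}{c_0k}\sum_{i\in I_b}w_i\Delta_i=\sum_b\frac{L_b}nG_{t_b}+O_\PP(\sqrt{k/n})=T_n+O_\PP(\sqrt{k/n}).$$
Since $T_n$ is bounded away from zero in probability and $\sqrt{k/n}=\rho/\sqrt k$, both assertions follow. \qed

\section{Appendix}

We verify Assumption (I), for a suitable $M$, in the three cases of Corollary \ref{cor1}.

\subsection{A fixed law with eight moments}

With at least three points of support, the variables $1,\sqrt\xi,\xi$ are linearly independent. Let $e(\xi)$ be the residual of the $L^2$ projection of $\xi$ on the span of $1$ and $\sqrt\xi$. Then $\psi=e/\E[e(\xi)^2]$ satisfies (I) and the moment conditions of Theorem \ref{th5}, with $\kappa=\infty$ and $v=1$.

\subsection{Gamma laws}

Write $\xi=v\gamma$, where $v\ge1$ and $\gamma$ has shape $1/v$ and scale one. For fixed $p>0$ we have $\E[\gamma^p]\asymp1/v$, and $v\E[\gamma^p]\to\Gamma(p)$ as $v\to\infty$. Regress $\gamma$ on $1$ and $\sqrt\gamma$. The slope is bounded and the intercept is $O(1/v)$. The residual variance, multiplied by $v$, is positive and continuous in $v$, with limit $1-\pi/4$. The instrument $\psi=e/\E[e(\xi)^2]$ therefore obeys
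$$|\psi(\xi)|\le C(\gamma+\sqrt\gamma+1/v).$$
For $k\ge v$ and $\kappa=\infty$ this gives (I) and the moment conditions of Theorem \ref{th5}.

\subsection{A fixed law with infinite variance}

Take $\kappa=k\to\infty$ and $v=\E[(\xi^\circ)^2]$. Then $v\le k$, $v\to\infty$ and $\E[(\xi^\circ)^8]\le k^7$. The support of $\xi$ is infinite. Hence there are bounded functions $\varphi_0,\varphi_1$ with bounded support such that $\E[\varphi_j(\xi)\xi^{i/2}]=1_{\{i=j\}}$ for $i=0,1,2$. For large $k$ the function
$$\psi(x)=\frac xv-\frac{\PP(\xi\le k)}v\Big(\E[\xi^\circ]\,\varphi_0(x)+\E[(\xi^\circ)^{3/2}]\,\varphi_1(x)\Big)$$
satisfies (\ref{orth}). It also satisfies (\ref{imom}), because $\E[(\xi^\circ)^{3/2}]\le\sqrt v$. If $\PP(\xi>x)\asymp x^{-\alpha}$ with $1<\alpha<2$, then $v\asymp k^{2-\alpha}$ and $\beta\asymp k^{1-\alpha}$.

\end{document}
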